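# A SHORT PROOF OF THE LOCAL CONVERGENCE OF PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence theorem of Dolan, Lewis, and Torczon. The hypotheses are theirs: the search directions are bounded, the step-length control parameter eventually stops increasing, and thereafter some pattern lies sufficiently close to a stationary point near which the Hessian is continuous and positive definite. The iterates then converge to that point, and from the next unsuccessful iteration onward the error is at most a constant times the step-length control parameter at the latest unsuccessful iteration. The proof uses one Taylor expansion to place each local level set between two balls. Under the same hypotheses, the error constant is linear in the condition number and the entire sequence of iterates converges R-linearly.

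**Key words.** pattern search, local convergence analysis, positive spanning sets, level sets, R-linear convergence

## 1. Introduction.

Pattern search addresses the problem

$$\min_{x\in\mathbb{R}^n}\ f(x),$$

where $f:\mathbb{R}^n\to\mathbb{R}$, by comparing values of $f$ on a finite pattern of points around the current iterate. The pattern shrinks when the comparisons yield no improvement. Dolan, Lewis, and Torczon [4, Theorem 4.5] showed that, near a minimizer with positive definite Hessian, the size of the pattern at these unsuccessful iterations controls the error. They assume that the directions are bounded and that the step-length control parameter eventually stops increasing. Our purpose is to prove their theorem more simply, with no additional assumptions.

The idea is geometric. Near the minimizer, the level set through an iterate lies between two balls whose boundaries pass through that iterate. The ratio of their radii is a bound $\kappa$ on the condition number of the Hessian. An unsuccessful pattern must miss the inner ball, and since the pattern surrounds the iterate, that ball must be small. The outer ball is then small as well, and it contains both the minimizer and all subsequent iterates. The outer ball also keeps the search from leaving the neighborhood of the minimizer.

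Section 2 defines the algorithms, and Sections 3 and 4 contain the whole proof. We compare it with earlier arguments, and credit its ingredients, at the end of Section 4. Section 5, which the proof does not need, examines the error constant and bounds the number of successful iterations between unsuccessful ones, a question left open in [4].

**Notation.** Norms are Euclidean norms and the operator norms they induce. The open ball with center $x$ and radius $r$ is $\mathcal{B}(x,r)$, and $e_1,\dots,e_n$ are the coordinate vectors. As in [4], a matrix also stands for the set of its columns.

## 2. Pattern search.

The simplest example is compass search. Given an iterate $x_k$ and a *step-length control parameter* $\Delta_k>0$, it moves to one of the points $x_k\pm\Delta_ke_i$ at which $f$ is smaller than $f(x_k)$. If there is no such point, it halves $\Delta_k$. We work with the general class considered in [4], which goes back to [9, 11].

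### 2.1. The pattern.

A finite set of vectors *positively spans* $\mathbb{R}^n$ if its nonnegative linear combinations fill $\mathbb{R}^n$. A minimal such set is a *positive basis* [3].

Fix a nonsingular matrix $B\in\mathbb{R}^{n\times n}$ and a finite family $\mathbf{\Gamma}$ of integer matrices, each of which is a positive basis for $\mathbb{R}^n$. The *pattern* at iteration $k$ is

$$P_k=BC_k,\qquad C_k=[\,\Gamma_k\ \ L_k\ \ 0\,],$$

where $\Gamma_k\in\mathbf{\Gamma}$, the integer matrix $L_k$ may be empty, and the last column is zero. The points of $x_k+\Delta_kP_k$ are the *trial points*. They include $x_k$ itself.

### 2.2. The iteration.

Let $x_0\in\mathbb{R}^n$, $\Delta_0>0$, and $\theta\in(0,1)$ be given. Each iteration $k=0,1,\dots$ has one of two outcomes.

1. At a *successful* iteration, $x_{k+1}$ is a trial point with $f(x_{k+1})<f(x_k)$, and $\Delta_{k+1}\ge\Delta_k$.
2. At an *unsuccessful* iteration, $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$. This outcome is permitted only if

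$$f(x_k+s)\ge f(x_k)\quad\text{for all } s\in\Delta_kB\Gamma_k. \tag{2.1}$$

In either case $x_{k+1}$ is a trial point and $f(x_{k+1})\le f(x_k)$. The global theory [11] also places arithmetic conditions on the factors by which $\Delta_k$ changes. We do not need them.

## 3. Measuring the gaps in a pattern.

Consider an open ball whose boundary passes through the origin. If it contains none of the steps in $\Delta B\Gamma$, then its radius is $O(\Delta)$.

**PROPOSITION 3.1.** *There exists $R>0$, depending only on $B$ and $\mathbf{\Gamma}$, with the following property. If $\Gamma\in\mathbf{\Gamma}$, $\Delta>0$, and $v\in\mathbb{R}^n$ satisfy $\|s-v\|\ge\|v\|$ for all $s\in\Delta B\Gamma$, then $\|v\|\le R\Delta$.*

*Proof.* Squaring the hypothesis gives $d^Tv\le\frac12\Delta\|d\|^2$ for all $d\in B\Gamma$. Since $B$ is nonsingular, these $d$ positively span $\mathbb{R}^n$. For each $u\in\{\pm e_1,\dots,\pm e_n\}$, fix a representation $u=\sum_d\alpha_d\,d$ with all $\alpha_d\ge0$. Then

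$$u^Tv\ \le\ \Delta\sum_d\tfrac12\alpha_d\|d\|^2 .$$

Let $a$ be the largest value of this sum over the finitely many pairs $(u,\Gamma)$. Every coordinate of $v$ has absolute value at most $a\Delta$, so $R=a\sqrt n$ suffices. $\square$

For compass search this gives $R=\sqrt n/2$.

## 4. Local convergence.

The three hypotheses below are those of [4], with the same numbering.

**HYPOTHESIS 0.** *The columns of $C_k$ are bounded uniformly in $k$. Hence there is $c_0>0$ such that $\|s\|\le c_0\Delta_k$ for all $k$ and all $s\in\Delta_kP_k$.*

**HYPOTHESIS 1.** *For some $N$, we have $\Delta_{k+1}\le\Delta_k$ whenever $k\ge N$.*

**HYPOTHESIS 2.** *The function $f$ is twice continuously differentiable on a ball $\Omega=\mathcal{B}(x_*,r)$, and $\nabla f(x_*)=0$. Throughout $\Omega$, the eigenvalues of $\nabla^2f$ lie in a fixed interval $[\sigma_{\min},\sigma_{\max}]$ with $\sigma_{\min}>0$.*

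Nothing is assumed about $f$ outside $\Omega$. We set

$$\kappa=\sigma_{\max}/\sigma_{\min},\qquad v(x)=-\nabla f(x)/\sigma_{\max}\quad(x\in\Omega).$$

The *inner ball* at $x$ is the open ball with center $x+v(x)$ and radius $\|v(x)\|$. The *outer ball* is the closed ball with center $x+\kappa v(x)$ and radius $\kappa\|v(x)\|$. The next proposition records what we need from each.

**PROPOSITION 4.1.** *Assume Hypothesis 2, and let $x$ and $y=x+s$ belong to $\Omega$.*

*(a) If $f(y)\ge f(x)$, then $\|s-v(x)\|\ge\|v(x)\|$.*

*(b) If $f(y)\le f(x)$, then $\|y-x_*\|\le2\kappa\|v(x)\|$.*

*Proof.* Write $v=v(x)$. By Taylor's theorem, $f(y)-f(x)=-\sigma_{\max}v^Ts+\frac12s^T\nabla^2f(\xi)s$ for some $\xi\in\Omega$. Bounding the Hessian and completing the square gives

$$\frac{\sigma_{\min}}2\Big(\|s-\kappa v\|^2-\|\kappa v\|^2\Big)\ \le\ f(y)-f(x)\ \le\ \frac{\sigma_{\max}}2\Big(\|s-v\|^2-\|v\|^2\Big). \tag{4.1}$$

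The right inequality proves (a).

The left inequality shows that the outer ball at $x$ contains every $y\in\Omega$ with $f(y)\le f(x)$. Applied at $x_*$, where $v=0$, it also shows that $x_*$ minimizes $f$ on $\Omega$. Thus in (b) both $y$ and $x_*$ lie in the outer ball at $x$, whose diameter is $2\kappa\|v(x)\|$. $\square$

We can now prove the main result.

**THEOREM 4.2.** *Assume Hypotheses 0–2, and let $R$ be as in Proposition 3.1. There exists $\rho>0$ with the following property. Suppose that $x_K+\Delta_KP_K\subset\mathcal{B}(x_*,\rho)$ for some $K\ge N$. Then for every unsuccessful iteration $m\ge K$,*

$$\|x_k-x_*\|\le2\kappa R\,\Delta_m\quad\text{for all }k\ge m. \tag{4.2}$$

*Moreover, infinitely many iterations are unsuccessful, $\Delta_k\to0$, and $x_k\to x_*$.*

*Proof.* Let $\beta>0$ be the least length of a nonzero column of the matrices $B\Gamma$, $\Gamma\in\mathbf{\Gamma}$. Since $v$ is continuous and $v(x_*)=0$, we may choose $\rho\in(0,r)$ so that

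$$2\kappa\|v(x)\|+2c_0\rho/\beta<r\quad\text{for all }x\in\mathcal{B}(x_*,\rho).$$

The ball $\mathcal{B}(x_*,\rho)$ contains $x_K$ and a trial point at distance at least $\beta\Delta_K$ from $x_K$. Hence $\Delta_K<2\rho/\beta$.

Suppose that $k\ge K$ and $x_k\in\Omega$. Since $f(x_k)\le f(x_K)$ and $\Delta_k\le\Delta_K$, Proposition 4.1(b) and Hypothesis 0 give

$$\|x_k+s-x_*\|\ \le\ 2\kappa\|v(x_K)\|+c_0\Delta_K\ <\ r\quad\text{for all }s\in\Delta_kP_k. \tag{4.3}$$

In particular $x_{k+1}\in\Omega$. By induction, all iterates and trial points from iteration $K$ onward lie in $\Omega$.

Now let $m\ge K$ be unsuccessful. By (2.1) and Proposition 4.1(a), we have $\|s-v(x_m)\|\ge\|v(x_m)\|$ for all $s\in\Delta_mB\Gamma_m$. Proposition 3.1 gives $\|v(x_m)\|\le R\Delta_m$. For $k\ge m$ we have $f(x_k)\le f(x_m)$, so Proposition 4.1(b) yields (4.2).

Finally, suppose that every iteration from some $J\ge K$ onward is successful. By Hypothesis 1, $\Delta_k=\Delta_J$ for all $k\ge J$. Since the $C_k$ are integer matrices, these iterates lie in the finite set $\Omega\cap(x_J+\Delta_JB\mathbb{Z}^n)$. This is impossible, because their function values strictly decrease. So infinitely many iterations are unsuccessful. Each multiplies $\Delta_k$ by $\theta$, whence $\Delta_k\to0$ by Hypothesis 1, and $x_k\to x_*$ by (4.2). $\square$

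To recover Theorem 4.5 of [4], let $\bar K$ be the first unsuccessful iteration after $K$. For $k\ge\bar K$, let $m(k)$ be the last unsuccessful iteration not exceeding $k$. Taking $m=m(k)$ in (4.2) gives

$$\|x_k-x_*\|\le2\kappa R\,\Delta_{m(k)},$$

which is inequality (4.8) of [4]. The remaining assertion of that theorem is $x_k\to x_*$.

The original proof uses an angle condition quoted from [9] and four further propositions. The present proof saves work in three places.

- **The estimates on $f$.** In [4], the error at unsuccessful iterates is bounded by applying the mean value theorem once to $f$ and twice to $\nabla f$. Two Taylor expansions about $x_*$ then compare points in a level set. The single expansion (4.1) replaces all five.
- **The successful iterates.** In [4], these form a second case, to which the bound is transferred at the cost of a factor $\kappa^{1/2}$. The outer ball contains all later iterates at once, so there is no second case and no transfer.
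- **Confinement to the neighborhood.** In [4], this is a separate proposition involving three thresholds besides $\rho$. Here it is the one line (4.3), which reuses the estimate behind the error bound and covers iterates and trial points together.

The ingredients have precedents. The outer ball underlies the geometric descent method of Bubeck, Lee, and Singh [2]. Balls tangent to level sets appear in the analysis of comparison-based methods by Golovin et al. [6] and by Scheinberg and Xiong [10]. Proposition 3.1 is the classical fact that a point interior to the convex hull of its neighbors has a bounded Voronoi cell. Its proof uses nonnegative representations with bounded coefficients, as does a condition on polling sets due to Roberts and Royer (see the account in [13, Section J.6]). The induction in (4.3) is a capture argument of the kind found in [1, 4]. The last paragraph of the proof is Torczon's lattice argument [11], used just as in [4]. Our contribution is to combine the two balls with Proposition 3.1 so that they yield the whole local theorem.

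Among related results, Yu [12] obtained a similar bound for positive definite quadratics, as noted in [4], and Kolda, Lewis, and Torczon [7] give a version of the local theorem for generating set search. Dodangeh and Vicente [5] and Konečný and Richtárik [8] prove linear rates for direct search on strongly convex functions. The analysis in [8] is the briefest earlier one we know. It passes from the angle condition to a gradient bound, then to function values, and then to distances. However, the linear rates in [5, 8] assume global strong convexity and a sufficient decrease condition. Those arguments therefore need neither confinement nor a lattice, and they do not prove the theorem considered here.

## 5. The constant and the rate.

### 5.1. How large is the constant?

For a fixed pattern, the constant obtained in [4] is proportional to $\kappa^{3/2}$, while that in (4.2) is proportional to $\kappa$. For compass search they are $\sqrt n\,\kappa^{3/2}$ and $\sqrt n\,\kappa$, respectively. (The strong convexity inequalities used in [8] also lead to linear dependence on $\kappa$.)

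Linear growth cannot be avoided. Apply compass search in $\mathbb{R}^2$ to

$$f(t_1,t_2)=\tfrac14(t_1+t_2)^2+\tfrac\kappa4(t_1-t_2)^2,$$

whose minimizer is $x_*=0$ and whose Hessian has eigenvalues $1$ and $\kappa$. Start at $x_0=(t,t)$ with $t=(1+\kappa)\Delta_0/4$. Then

$$f(x_0\pm\Delta_0e_i)-f(x_0)=\pm t\Delta_0+\tfrac14(1+\kappa)\Delta_0^2\ge0,$$

so iteration $0$ is unsuccessful, while $\|x_0-x_*\|=\sqrt2\,(1+\kappa)\Delta_0/4$. Taking $\Delta_0$ small puts the pattern as close to $x_*$ as we please. In this example the constant $\sqrt2\,\kappa$ in (4.2) is therefore within a factor of four of the best possible.

### 5.2. How long is a run of successes?

In [4], R-linear convergence is established only for the unsuccessful iterates, and Section 5.3 of that paper asks for an a priori bound on the number of iterations between them. We obtain one by repeating the lattice argument in the ball given by (4.2) instead of in $\Omega$. This ball shrinks at the same rate as the lattice.

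**COROLLARY 5.1.** *Assume Hypotheses 0–2, and let $K$ be as in Theorem 4.2. If $m$ and $m'$ are consecutive unsuccessful iterations with $K\le m<m'$, then*

$$m'-m\ \le\ M:=\big(1+4\kappa R\,\|B^{-1}\|/\theta\big)^n .$$

*Consequently, if $\bar K$ is the first unsuccessful iteration after $K$, then*

$$\|x_k-x_*\|\le2\kappa R\,\Delta_{\bar K}\,\theta^{(k-\bar K)/M-1}\quad\text{for all }k\ge\bar K.$$

*Proof.* The iterations strictly between $m$ and $m'$ are successful and, by Hypothesis 1, all use the parameter $\theta\Delta_m$. Thus $x_{m+1},\dots,x_{m'}$ are $m'-m$ distinct points of the form $x_m+\theta\Delta_mBz$ with $z\in\mathbb{Z}^n$. By (4.2), any two of them are at most $4\kappa R\Delta_m$ apart. Each coordinate of $z$ therefore takes at most $1+4\kappa R\|B^{-1}\|/\theta$ values, and so $m'-m\le M$.

Now let $j$ be the number of unsuccessful iterations in $(\bar K,k]$. Then $\Delta_{m(k)}=\theta^j\Delta_{\bar K}$, and the first part gives $k-\bar K<(j+1)M$. Apply (4.2) with $m=m(k)$. $\square$

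We are not aware of an earlier statement of this corollary, although the same count works with the original bound of [4]. The number $M$ is exponential in $n$ and should not be read as a prediction of practical behavior. It also does not cover the initial run of successes after $K$, which can be long when $\Delta_K$ is very small.

## 6. Conclusion.

The local convergence theorem of [4] follows from one two-sided Taylor estimate, a bound on the balls that a pattern can miss, and the finiteness of a bounded portion of a lattice. Under the original hypotheses, the same facts give an error constant linear in the condition number and R-linear convergence of the full sequence of iterates.
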